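\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Convergence rates by restriction to lines]{Convergence rates for discretized Monge--Amp\`ere equations by restriction to lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short real-variable proof of Berman's $H^1$ convergence rates for the semi-discrete Monge--Amp\`ere equation, and of the underlying stability of optimal transport maps with respect to the source measure. The original proof relies on toric and K\"ahler geometry. Here the regular case is obtained by differentiating a Legendre transform twice, and the general case by applying the same computation on a line and taking an average. The argument also improves the general rate in $\R^n$ from $h^{1/2^n}$ to $h^{1/(2n)}$, with an explicit constant, and gives the key analytic inequality with its optimal exponent.
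\end{abstract}

\maketitle

\section{Introduction}

In semi-discrete optimal transport one replaces one of two given measures by a finite sum of Dirac masses and solves the resulting Monge--Amp\`ere equation. Berman \cite{Be} estimated the error of this scheme by passing to a complex toric variety, and he raised the question whether complex geometry is needed. The purpose of this note is to deduce his estimates from elementary properties of the Legendre transform.

\subsection{Background}

Let $X$ and $Y$ be bounded open domains in $\R^n$. Only $Y$ is assumed convex. We write $d(X)$ and $d(Y)$ for their diameters and $V(Y)$ for the volume of $Y$. The target is a fixed probability measure
\[
\nu=1_Y\,g\,dy,\qquad \delta:=\inf_Y g>0 .
\]
No upper bound or continuity is required of $g$. A function $\phi:X\to\R$ is called convex if its subgradient
\[
\partial\phi(x):=\{y\in\R^n:\ \phi(x')\ge\phi(x)+y\cdot(x'-x)\ \text{ for all }x'\in X\}
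\]
is non-empty at each $x\in X$. Given a probability measure $\mu$ on $X$, we call such a function a \emph{potential} of $\mu$ if it solves the second boundary value problem in the sense of Alexandrov:
\[
\partial\phi(X)\subset\bar Y,\qquad \nu(\partial\phi(B))=\mu(B)\quad\text{for all Borel sets }B\subset X .
\]
It is classical that a potential exists and is unique up to an additive constant. If $\mu$ has a density, then $T_\mu^\nu:=\nabla\phi$ is the optimal transport map from $\mu$ to $\nu$ for the quadratic cost \cite{Br,Vi}.

To discretize $\mu$, take a finite partition of $X$ into Borel cells $A_j$ of diameter at most $h$, choose points $p_j\in A_j$ and put
\[
\mu_h:=\sum_j\mu(A_j)\,\delta_{p_j}.
\]
The potentials of $\mu$ and $\mu_h$ are denoted by $\phi$ and $\phi_h$.

\subsection{Convergence rates}

The first two statements contain \cite[Theorems 1.1 and 1.2]{Be}. Bounds on Hessians are meant in the sense of distributions.

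\begin{thm}[Regular case]\label{thm:reg}
If $\nabla^2\phi\ge C_0^{-1}\Id$ on $X$ for some $C_0>0$, then
\[
\|\nabla\phi_h-\nabla\phi\|_{L^2(X)}\le C_1\,d(Y)^{1/2}\,h^{1/2},\qquad
C_1:=\sqrt{n(n+1)C_0^{n-1}\delta^{-1}} .
\]
\end{thm}

\begin{thm}[General case]\label{thm:gen}
For every probability measure $\mu$ on $X$ and every $\alpha\in(0,1/n]$,
\[
\|\nabla\phi_h-\nabla\phi\|_{L^2(X)}\le C_2\,h^{\alpha/2},\qquad
C_2:=d(Y)\sqrt{32n\,d(X)^{n-\alpha}\,(\delta V(Y))^{-\alpha}} .
\]
\end{thm}

Since $n\le 2^{n-1}$, the choice $\alpha=2^{1-n}$ is allowed, and it gives Berman's rate $h^{1/2^n}$. The choice $\alpha=1/n$ is better as soon as $n\ge3$. As in \cite{Be}, both rates come from a pair of analytic inequalities (compare \cite[Theorem 3.5]{Be}, where $\alpha=2^{1-n}$).

\begin{thm}[Analytic inequalities]\label{thm:key}
Let $\phi_0,\phi_1$ be potentials of probability measures $\mu_0,\mu_1$ on $X$, and set
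\[
u:=\phi_1-\phi_0,\qquad I:=\int_X u\,d(\mu_0-\mu_1).
\]
If $\nabla^2\phi_0\ge C_0^{-1}\Id$ on $X$, then
\begin{equation}\label{eq:keyreg}
\int_X|\nabla u|^2dx\le C_1^2\,I .
\end{equation}
Without this assumption one has, for every $\alpha\in(0,1/n]$,
\begin{equation}\label{eq:keygen}
\int_X|\nabla u|^2dx\le C_2^2\,\big(I/d(Y)\big)^{\alpha}.
\end{equation}
\end{thm}

The range of $\alpha$ in \eqref{eq:keygen} is optimal in every dimension (Section \ref{sec:sharp}).

\subsection{Quantitative stability}

The same inequalities yield \cite[Theorems 1.3 and 1.4]{Be}. Here $W_p$ denotes the $L^p$-Wasserstein distance.

\begin{thm}\label{thm:stab}
Let $\phi_0,\phi_1$ be potentials of probability measures $\mu_0,\mu_1$ on $X$. In the estimates involving $\rho_0,\rho_1$, assume that $\mu_i=\rho_i\,dx$ with $\rho_i\in L^2(X)$.
\begin{enumerate}
\item \emph{(Regular case)} If $\nabla^2\phi_0\ge C_0^{-1}\Id$ on $X$ and $C_P$ is the Poincar\'e constant of $X$, then
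\begin{align*}
\|\nabla\phi_0-\nabla\phi_1\|_{L^2(X)}&\le C_1\,d(Y)^{1/2}\,W_1(\mu_0,\mu_1)^{1/2},\\
\|T_{\mu_0}^\nu-T_{\mu_1}^\nu\|_{L^2(X)}&\le C_1^2\,C_P\,\|\rho_0-\rho_1\|_{L^2(X)}.
\end{align*}
\item \emph{(General case)} For every $\alpha\in(0,1/n]$,
\begin{align*}
\|\nabla\phi_0-\nabla\phi_1\|_{L^2(X)}&\le C_2\,W_1(\mu_0,\mu_1)^{\alpha/2},\\
\|T_{\mu_0}^\nu-T_{\mu_1}^\nu\|_{L^2(X)}&\le C_3\,\|\rho_0-\rho_1\|_{L^2(X)}^{\alpha/(2-\alpha)},
\end{align*}
where $C_3$ is controlled by $n$, $\alpha$ and upper bounds for $d(X)$, $d(Y)$, $1/V(Y)$ and $1/\delta$.
\end{enumerate}
\end{thm}

For $\alpha=2^{1-n}$ the last two exponents are Berman's $1/2^n$ and $1/(2^n-1)$. For $\alpha=1/n$ they are $1/(2n)$ and $1/(2n-1)$.

\begin{rem}
Berman calls the data regular when $\phi\in C^2(\bar X)$ and treats this as a special case of uniform convexity, so that non-degeneracy of the Hessian is understood. Uniform convexity is the hypothesis of his precise statements, and it is the one used above. Our constants in the regular case are those produced by his proofs. They differ from the printed ones in two places: the factor $d(Y)^{1/2}$ is absent from \cite[Theorem 1.1]{Be}, and the second estimate of \cite[Theorem 1.3]{Be} has $C_1d(Y)^{1/2}$ in place of $C_1^2$. Dilating $Y$, respectively $X$, shows that these are misprints.
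\end{rem}

\subsection{Proofs by restriction to lines}

The whole proof is about one function on $\bar Y$, the midpoint defect of the Legendre transform:
\[
\Theta:=\phi_0^*+\phi_1^*-2\Big(\frac{\phi_0+\phi_1}{2}\Big)^{*}.
\]
There are three steps.
\begin{itemize}
\item One has $\Theta\ge0$ and $2\int\Theta\,d\nu\le I$. Because $\Theta$ has a sign, $g$ can be replaced by $\delta$.
\item Two differentiations and a change of variables show that $\int_Y\Theta\,dy$ controls $\int|\nabla u|^2$ if the Hessian of $\phi_0$ is at least $\lambda\,\Id$. The bound involves $\lambda^{n-1}$, so for $n=1$ it holds without any assumption.
\item The defect of the restrictions of $\phi_0,\phi_1$ to a line is dominated by values of $\Theta$. Up to an error $O(\epsilon)$, each value of $\Theta$ is dominated by its average over a copy of $Y$ shrunk by the factor $\epsilon$. This bounds the energy of $u$ along any line by a constant times $\epsilon+\epsilon^{1-n}I$.
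\end{itemize}

\subsection{Comparison with previous results}

In \cite{Be} the domain $Y$ is approximated by rational polytopes, so that one can integrate by parts on compact toric varieties. The general case then uses B{\l}ocki's inequality \cite{Bl}, which is the origin of the exponent $2^{1-n}$. The constant is controlled through a toric K\"ahler--Einstein metric and estimates of Donaldson and Klartag, and a non-constant $g$ is handled by a comparison with Aubin's functionals. None of these tools is used below.

Most later work concerns the inverse maps $\nabla\phi_i^*$ and the norm of $L^2(\nu)$. For that problem, see \cite{Gi,LN} in the regular case and \cite{MDC,DM,Me,WW} for exponents independent of the dimension. Such results can be transferred to $X$ by interpolation through the uniform norm, as discussed in \cite{MDC} and \cite[Section 4.3]{Be}, but with a loss. The variance inequality of Delalande and M\'erigot \cite{DM}, which rests on the Brascamp--Lieb inequality, leads in this way to \eqref{eq:keygen} with $\alpha=1/(n+2)$ and another constant. This is the shortest alternative to \cite{Be} that we know of. It reaches Berman's exponent only for $n\ge4$ and does not give the regular case. For log-concave $g$, the recent Lipschitz stability of $\phi_i^*$ with respect to $W_2$ \cite{OAI,LM} leads similarly to the rate $h^{1/(n+2)}$. Under that extra assumption this is faster than the rate in Theorem \ref{thm:gen} when $n\ge3$.

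Several of our ingredients are known. The reduction of the other theorems to Theorem \ref{thm:key} is Berman's. The second variation formula \eqref{eq:second} is standard; it appears in integrated form in \cite[Section 3.2]{Be} and is the starting point of \cite{DM}. The integral $\int\Theta\,d\nu$ is a Jensen gap of the Kantorovich functional, and such gaps are used to measure its strong convexity in \cite[Appendix A]{Fo}. Gradients of convex functions are also compared line by line in \cite{DM}, and bounding a function by its local averages is the usual proof of the interpolation mentioned above. What appears to be new is the pointwise comparison of $\Theta$ with its one-dimensional counterpart, and the resulting Proposition \ref{prop:line}.

\subsection{Organization}

Section \ref{sec:prel} collects the convex analysis that is needed. The three steps are carried out in Section \ref{sec:proof}. Section \ref{sec:stab} contains the proof of Theorem \ref{thm:stab} and the example showing sharpness.

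\section{Preliminaries}\label{sec:prel}

\subsection{Convex analytic notions}\label{sec:facts}

The Legendre transform of a function $\phi$ on $\R^n$ is
\[
\phi^*(y):=\sup_{x\in\R^n}\big(x\cdot y-\phi(x)\big).
\]
Let $\sigma_Y(x):=\sup_{y\in Y}x\cdot y$, and let $\mathcal C_Y$ be the set of convex functions $\phi$ on $\R^n$ for which $\phi-\sigma_Y$ is bounded. This set is convex. Its elements have the following standard properties \cite{Ro}.
\begin{enumerate}
\item The function $\phi^*$ is bounded on $\bar Y$ and equals $+\infty$ elsewhere. Hence all subgradients of $\phi$ lie in $\bar Y$, and $\phi$ is Lipschitz. If $\phi$ is changed by at most $c$ in the uniform norm, then so is $\phi^*|_{\bar Y}$.
\item For $y\in Y$ the function $x\cdot y-\phi(x)$ tends to $-\infty$ as $|x|\to\infty$, so it has a maximizer. If $\phi^*$ is differentiable at $y$, as it is for almost every $y\in Y$, the only maximizer is $\nabla\phi^*(y)$. If $\phi$ is smooth with positive definite Hessian, then $\nabla\phi$ is a diffeomorphism of $\R^n$ onto $Y$.
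\item If $a$ is a subgradient of $s\mapsto\phi(x+se)$ at $s=0$, where $e$ is a unit vector, then $a=e\cdot y$ for some $y\in\partial\phi(x)$. This is the Hahn--Banach theorem: a supporting line extends to a supporting hyperplane.
\end{enumerate}

\subsection{The second boundary value problem}

Translating $X$ and adding constants to the potentials affects none of the theorems. We therefore assume that $0\in X$ and that all potentials vanish at $0$. Put
\[
D:=d(X)\,d(Y).
\]

\begin{lem}\label{lem:ext}
A potential $\phi$ of $\mu$ extends to an element of $\mathcal C_Y$ whose Legendre transform $\psi$ is $d(X)$-Lipschitz on $\bar Y$ and satisfies
\[
0\le\psi\le D\ \text{ on }\bar Y,\qquad(\nabla\psi)_*\nu=\mu .
\]
\end{lem}

\begin{proof}
Define $\psi(y):=\sup_{x\in X}(x\cdot y-\phi(x))$. This function is non-negative and vanishes on $\partial\phi(0)\subset\bar Y$. It is convex and $d(X)$-Lipschitz, since $|x|\le d(X)$ on $X$. In particular $\psi\le D$ on $\bar Y$. The function
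\[
\tilde\phi(x):=\max_{y\in\bar Y}\big(x\cdot y-\psi(y)\big)
\]
thus belongs to $\mathcal C_Y$, and $\tilde\phi^*=\psi$ on $\bar Y$ because the Legendre transform is an involution. For $x\in X$ we have $\tilde\phi(x)\le\phi(x)$, and taking $y\in\partial\phi(x)$ gives equality.

Since $\nu(\partial\phi(X))=1$, almost every $y\in Y$ lies in $\partial\phi(x)$ for some $x\in X$. Any such $x$ is a subgradient of $\psi$ at $y$, so it equals $\nabla\psi(y)$ when the gradient exists. Hence $\partial\phi(B)$ and $(\nabla\psi)^{-1}(B)$ differ by a $\nu$-null set for each Borel set $B\subset X$.
\end{proof}

From now on potentials are identified with these extensions.

\section{Proof of Theorems \ref{thm:reg}, \ref{thm:gen} and \ref{thm:key}}\label{sec:proof}

For any pair $\phi_0,\phi_1\in\mathcal C_Y$ and $t\in[0,1]$ we write
\[
u:=\phi_1-\phi_0,\qquad\phi_t:=\phi_0+tu,\qquad\psi_t:=\phi_t^*,\qquad
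\Theta:=\psi_0+\psi_1-2\psi_{1/2}\ \text{ on }\bar Y .
\]
As a supremum of affine functions of $t$, the quantity $\psi_t(y)$ is convex in $t$. Therefore $\Theta\ge0$.

\subsection{Reduction to Lebesgue measure}

\begin{lem}\label{lem:I}
If $\phi_0,\phi_1$ are potentials of $\mu_0,\mu_1$, then $2\delta\int_Y\Theta\,dy\le I$.
\end{lem}

\begin{proof}
For almost every $y\in Y$ we may insert the maximizers $\nabla\psi_0(y)$ and $\nabla\psi_1(y)$ in the supremum defining $\psi_{1/2}(y)$. This gives
\[
\psi_{1/2}\ge\psi_0-\tfrac12u(\nabla\psi_0),\qquad
\psi_{1/2}\ge\psi_1+\tfrac12u(\nabla\psi_1).
\]
Adding, we get $2\Theta\le u(\nabla\psi_0)-u(\nabla\psi_1)$. By Lemma \ref{lem:ext}, the integral of the right-hand side against $\nu$ is $I$. The claim follows since $\Theta\ge0$ and $g\ge\delta$.
\end{proof}

\subsection{The key inequality in the regular case}

\begin{prop}\label{prop:reg}
Let $\phi_0,\phi_1\in\mathcal C_Y$ and $\lambda\ge0$. If $\nabla^2\phi_0\ge\lambda\,\Id$ on an open set $U\subset\R^n$, then, with the convention $0^0=1$,
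\[
\lambda^{n-1}\int_U|\nabla u|^2dx\le2n(n+1)\int_Y\Theta\,dy .
\]
In particular, when $n=1$, every pair in $\mathcal C_Y$ satisfies
\begin{equation}\label{eq:oned}
\int_\R|u'|^2dx\le4\int_Y\Theta\,dy .
\end{equation}
\end{prop}

\begin{proof}
Suppose first that $\phi_0,\phi_1$ are smooth with positive definite Hessians, and put $H_t:=\nabla^2\phi_t$. For $y\in Y$ let $x_t$ be the solution of $\nabla\phi_t(x_t)=y$. It is smooth in $t$ by the implicit function theorem. Differentiating this equation, and the identity $\psi_t(y)=x_t\cdot y-\phi_t(x_t)$, with respect to $t$ gives
\begin{equation}\label{eq:second}
\dot x_t=-(H_t^{-1}\nabla u)(x_t),\qquad
\dot\psi_t(y)=-u(x_t),\qquad
\ddot\psi_t(y)=(\nabla u\cdot H_t^{-1}\nabla u)(x_t).
\end{equation}
Every $k\in C^2[0,1]$ satisfies
\begin{equation}\label{eq:taylor}
k(0)+k(1)-2k(\tfrac12)=\int_0^1\min(t,1-t)\,k''(t)\,dt .
\end{equation}
We apply this to $k(t)=\psi_t(y)$, integrate over $Y$, and substitute $y=\nabla\phi_t(x)$ for each $t$:
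\[
\int_Y\Theta\,dy=\int_0^1\min(t,1-t)\int_{\R^n}(\nabla u\cdot H_t^{-1}\nabla u)\det H_t\,dx\,dt .
\]
Let $\ell(x)$ be the least eigenvalue of $H_0(x)$. Each eigenvalue of $(\det H_t)H_t^{-1}$ is a product of $n-1$ eigenvalues of $H_t\ge(1-t)H_0$, so it is at least $(1-t)^{n-1}\ell^{n-1}$. By \eqref{eq:taylor} with $k(t)=(1-t)^{n+1}$,
\[
\int_0^1\min(t,1-t)(1-t)^{n-1}dt=\frac{1-2^{-n}}{n(n+1)}\ge\frac1{2n(n+1)} .
\]
Consequently
\begin{equation}\label{eq:smooth}
\int_{\R^n}\ell^{n-1}|\nabla u|^2dx\le2n(n+1)\int_Y\Theta\,dy .
\end{equation}

For a general pair, consider $\phi_i*G_r$, where $G_r$ is the centered Gaussian density with covariance $r^2\Id$. These functions are smooth. Their Hessians are positive definite, because for each unit vector $e$ the positive measure $\partial_e^2\phi_i$ is non-zero (otherwise $\sigma_Y$ would be linear on $\R e$). By point (1) of Section \ref{sec:facts}, the convolution changes each $\phi_t$, and hence $\Theta$, by $O(r)$ uniformly. So \eqref{eq:smooth} applies to the convolved pair, for which $\ell\ge\lambda\,(1_U*G_r)$. As $r\to0$ we have $1_U*G_r\to1$ on $U$ and $\nabla u*G_r\to\nabla u$ almost everywhere. Fatou's lemma completes the proof.
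\end{proof}

\subsection{The key inequality in the general case}

\begin{prop}\label{prop:line}
Let $\phi_0,\phi_1$ be potentials, and let $m:=V(Y)^{-1}\int_Y\Theta\,dy$. For every $p\in\R^n$ and every unit vector $e$,
\[
\int_\R\Big|\frac{d}{ds}u(p+se)\Big|^2ds\le32\,d(Y)\,D\,\Big(\frac m{2D}\Big)^{1/n}.
\]
\end{prop}

\begin{proof}
The set $J:=\{e\cdot y:y\in Y\}$ is an open interval of length at most $d(Y)$, and the functions $f_t(s):=\phi_t(p+se)$ belong to $\mathcal C_J$. Let $\theta:=f_0^*+f_1^*-2f_{1/2}^*$ be their midpoint defect. By \eqref{eq:oned}, the integral to be estimated is at most $4\int_J\theta\,da$.

\smallskip\noindent\emph{Comparison of $\theta$ with $\Theta$.}
Fix $a\in J$ and let $s_0$ maximize $as-f_{1/2}(s)$. By point (3) of Section \ref{sec:facts} there is $y\in\partial\phi_{1/2}(p+s_0e)\subset\bar Y$ with $e\cdot y=a$. Restricting the supremum that defines $\psi_t(y)$ to the line $p+\R e$ gives
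\[
\psi_t(y)\ge p\cdot y+f_t^*(a).
\]
For $t=1/2$ this is an equality, since the supremum is then attained at $p+s_0e$. Hence
\begin{equation}\label{eq:compare}
\theta(a)\le\Theta(y).
\end{equation}

\smallskip\noindent\emph{Averaging.}
Let $0<\epsilon\le1$, $z\in Y$ and $w:=(1-\epsilon)y+\epsilon z\in Y$. On $\bar Y$ we have $0\le\psi_{1/2}\le D$, because $\phi_{1/2}(0)=0$ and $2\psi_{1/2}\le\psi_0+\psi_1\le2D$. The convexity of $\psi_{1/2}$ and the Lipschitz bound of Lemma \ref{lem:ext} now give
\[
\psi_{1/2}(w)\le\psi_{1/2}(y)+D\epsilon,\qquad
\psi_i(w)\ge\psi_i(y)-D\epsilon\quad(i=0,1).
\]
Together with \eqref{eq:compare} this yields $\theta(a)\le4D\epsilon+\Theta(w)$. As $z$ runs through $Y$, the point $w$ fills a subset of $Y$ of volume $\epsilon^nV(Y)$ on which $|e\cdot w-a|\le\epsilon\,d(Y)$. Averaging over this subset and using $\Theta\ge0$, we obtain
\[
\theta(a)\le4D\epsilon+\frac1{\epsilon^nV(Y)}\int_{\{w\in Y:\ |e\cdot w-a|\le\epsilon d(Y)\}}\Theta(w)\,dw .
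\]
The point $y$ no longer appears, and we integrate over $a\in J$. A given $w$ is counted for a set of values of $a$ of length at most $2\epsilon\,d(Y)$, so
\[
\int_J\theta\,da\le d(Y)\big(4D\epsilon+2m\,\epsilon^{1-n}\big).
\]
If $m=0$, let $\epsilon\to0$. Otherwise take $\epsilon=(m/(2D))^{1/n}$, which is at most $1$ since $\Theta\le2D$. The right-hand side then equals $8\,d(Y)D\epsilon$.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:key}]
Inequality \eqref{eq:keyreg} is Proposition \ref{prop:reg}, with $U=X$ and $\lambda=C_0^{-1}$, followed by Lemma \ref{lem:I}.

For \eqref{eq:keygen}, enclose $X$ in a cube $Q$ of side $d(X)$ and put $\eta:=I/(\delta V(Y)D)$. Lemma \ref{lem:I} gives $m/(2D)\le\eta$. Integrating the estimate of Proposition \ref{prop:line} over the lines that meet $Q$ and are parallel to a given edge, and summing over the $n$ directions, we find
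\[
\int_Q|\nabla u|^2dx\le32n\,d(X)^n\,d(Y)^2\,\eta^{1/n}.
\]
Both gradients $\nabla\phi_i$ take values in $\bar Y$, so $|\nabla u|\le d(Y)$ and the integral is also at most $d(X)^nd(Y)^2$. Since $\min(1,\eta^{1/n})\le\eta^\alpha$ for $0<\alpha\le1/n$, it follows that
\begin{equation}\label{eq:cube}
\int_Q|\nabla u|^2dx\le32n\,d(X)^n\,d(Y)^2\,\eta^{\alpha}=C_2^2\,\big(I/d(Y)\big)^\alpha .
\end{equation}
This contains \eqref{eq:keygen}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:reg} and \ref{thm:gen}]
Take $\phi_0=\phi$ and $\phi_1=\phi_h$. The function $u$ is $d(Y)$-Lipschitz on $\R^n$, and therefore
\[
I=\sum_j\int_{A_j}\big(u-u(p_j)\big)\,d\mu\le d(Y)\,h .
\]
Insert this bound in \eqref{eq:keyreg} and \eqref{eq:keygen}.
\end{proof}

\section{Quantitative stability of optimal transport maps}\label{sec:stab}

\subsection{Proof of Theorem \ref{thm:stab}}

Integrating $u(x)-u(x')\le d(Y)|x-x'|$ against the couplings of $\mu_0$ and $\mu_1$ gives $I\le d(Y)W_1(\mu_0,\mu_1)$. The two estimates involving $W_1$ thus follow from Theorem \ref{thm:key}.

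Now let $\mu_i=\rho_i\,dx$ and $N:=\|\rho_0-\rho_1\|_{L^2(X)}$. The two measures have the same mass, so $I\le N\|u-c\|_{L^2(X)}$ for every constant $c$. In the regular case this gives $I\le C_PN\|\nabla u\|_{L^2(X)}$, and we conclude by \eqref{eq:keyreg}. In the general case we use the Poincar\'e inequality on the cube $Q$ instead, which gives $I\le d(X)N\|\nabla u\|_{L^2(Q)}$. Then \eqref{eq:cube} implies
\[
\|\nabla u\|_{L^2(Q)}^{2-\alpha}\le32n\,d(X)^n\,d(Y)^{2-\alpha}\,(\delta V(Y))^{-\alpha}\,N^\alpha ,
\]
which is the last estimate of the theorem. \qed

\subsection{Sharpness of the exponent $1/n$}\label{sec:sharp}

Let $X=(-2,2)^n$ and $Y=(-1,1)^n$, with $\nu$ uniform. For $0<\epsilon<1$ put
\[
\psi_0(y):=|y_2|+\dots+|y_n|,\qquad
\psi_1(y):=\max\{\psi_0(y),\,\epsilon|y_1|\}.
\]
The functions $\phi_i(x):=\max_{y\in\bar Y}(x\cdot y-\psi_i(y))$ are potentials of the measures $\mu_i:=(\nabla\psi_i)_*\nu$ on $X$. From $0\le\psi_1-\psi_0\le\epsilon$ on $\bar Y$ we get $-\epsilon\le u\le0$. Moreover, $\nabla\psi_0=\nabla\psi_1$ almost everywhere outside the set $\{|y_2|,\dots,|y_n|\le\epsilon\}$, whose $\nu$-measure is $\epsilon^{n-1}$. Hence
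\[
I\le\epsilon^n,\qquad W_1(\mu_0,\mu_1)\le d(X)\,\epsilon^{n-1}.
\]
Consider the box where $|x_1|<\epsilon/2$ and $|x_2|,\dots,|x_n|<1/2$. There $\phi_0(x)=|x_1|$, whereas $\phi_1(x)=0$, because
\[
x\cdot y\le\tfrac12\big(\epsilon|y_1|+\psi_0(y)\big)\le\psi_1(y),
\]
with equality at $y=0$. The box has volume $\epsilon$, so $\int_X|\nabla u|^2dx\ge\epsilon$. Letting $\epsilon\to0$ shows that \eqref{eq:keygen} fails for every $\alpha>1/n$, whatever the constant.

For $n\ge2$ the same example shows that the exponent of $W_1$ in the general case of Theorem \ref{thm:stab} cannot exceed $1/(2n-2)$. It must therefore decay like $1/n$, in contrast with the exponents for the inverse maps. We do not claim that the exponent $1/(2n)$ itself is optimal there, or in Theorem \ref{thm:gen}.

\end{document}
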